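\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}

\title{The Price of Training Without Orthogonalization:\\ An Inverse Square Root Law for Direct Rotation Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

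\begin{abstract}
A recent gradient analysis recommends regressing the nine entries of a rotation matrix with a squared loss, projecting onto $\SO(3)$ at test time, and using the geodesic distance only for evaluation~\citep{choy2026}.
When the input does not determine the rotation, this recipe can miss the best achievable mean angular error by $15^\circ$, even with unlimited data and capacity.
We ask how much of the gap can be removed by regressing any $d$-dimensional function of the rotation and replacing the projection by any decoder.
Our main result is that the smallest possible worst-case gap lies between $c\,d^{-1/2}\log d$ and $C\,d^{-1/2}\log^{3/2}d$.
The upper bound is attained by a coordinate-independent representation made of Wigner matrices of a sparse set of degrees.
Binning and band-limited Wigner regression both have the slower rate $d^{-1/3}$.
We also find the optimal order, $\log(1/\varepsilon)$, of the factor that converts training error into angular error when the gap is $\varepsilon$.
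Finally, we construct a smooth convex loss, with Hessian condition number arbitrarily close to $1$, whose gap is $O((\log d/d)^{2/3})$. It beats every direct regression by a polynomial factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Rotation estimators are usually judged by the angle $\theta(Q,R)$ between the prediction $Q$ and the label $R$, but they need not be trained on it.
\citet{gu2024} found that it helps to fit an unconstrained $3\times3$ matrix and to orthogonalize only at inference.
\citet{choy2026} supports this choice with a Jacobian analysis: the squared loss on the raw output is perfectly conditioned, and the SVD and Gram--Schmidt layers are not.
His appendix on the geodesic loss concludes that one should train on the raw matrix even when the evaluation metric is $\theta$.

That argument concerns a single target rotation.
Symmetry, occlusion and annotation noise leave a distribution of rotations for each input.
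Squared loss then learns the mean of the regression target, and the mean need not identify the prediction with the smallest expected angle.
A natural repair keeps the loss and enlarges the target: regress $\varphi(R)\in\R^d$ for a richer function $\varphi$, and decode at inference.
We call any such scheme \textbf{direct regression}, and we call its worst-case excess angular error its \textbf{floor}.
All of these schemes have the gradient properties that favor 9D regression.

We determine \textbf{the best floor achievable with $d$ outputs}, up to a factor of order $\sqrt{\log d}$:
\begin{itemize}
    \item Every direct regression has floor at least $c\,d^{-1/2}\log d$ (\Cref{thm:lower}). No continuity, equivariance or efficiency is assumed of the target or the decoder.
    \item A sparse Wigner representation has floor at most $C\,d^{-1/2}\log^{3/2}d$ (\Cref{thm:upper}). Floor $\varepsilon$ therefore takes $\varepsilon^{-2}$ outputs up to logarithms, whereas bins and full band-limited representations take $\varepsilon^{-3}$ (\Cref{prop:standard}).
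    \item The same representation converts training error into angular error with a factor $O(\log(1/\varepsilon))$. This order is optimal, whatever the dimension (\Cref{thm:stability}).
\end{itemize}
We also show that the barrier belongs to direct regression itself. Other well-conditioned convex losses get past it (\Cref{thm:convex}).

\section{Related Work}
\label{sec:related}

\paragraph{Rotation representations.}
\citet{zhou2019} and \citet{levinson2020} study the 6D and 9D representations through continuity and through projection under noise.
Larger outputs are used for classification over bins~\citep{mahendran2018}, for band-limited distributions~\citep{klee2023}, and for direct regression of low-degree Wigner matrices~\citep{lee2024}.
It is well known that projecting the mean matrix gives the chordal mean, which differs from the geodesic median~\citep{hartley2013}.
We know of no earlier rate for the loss that remains when the representation is optimized.

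\paragraph{Dimension of surrogate losses.}
A low-rank factorization of an evaluation loss yields a consistent least-squares surrogate~\citep{ramaswamy2013}.
\citet{ciliberto2016} extend this idea to Hilbert spaces, and our decoder has their form.
\citet{rudi2018} apply it to the squared geodesic distance on geodesically convex sets, where that loss is smooth.
Lower bounds on the dimension of exactly consistent convex surrogates are due to \citet{ramaswamy2016} and \citet{finocchiaro2021}. Like them, we use distributions that the surrogate cannot distinguish.
\citet{zhang2026} shows that allowing a positive floor greatly reduces the dimension needed for the Jaccard measure.

\paragraph{Widths and approximate rank.}
In quaternion coordinates, $\theta$ has the same kink at $\theta=\pi$ as a ReLU ridge function.
The $L^2$ Kolmogorov width of such functions in three variables has order $d^{-1/2}$~\citep{siegel2021}.
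A width bound does not by itself limit a decoder, which only has to locate a near-minimizer of the expected angle. \Cref{lem:wells} supplies the missing step.
The extra logarithm in our lower bound comes from trace duality, in the spirit of work on approximate rank~\citep{alon2013,kashin2018}.
The benefit of non-consecutive frequencies goes back to \citet{ismagilov1974}, and random selection of them is used by \citet{makovoz1984}. We adapt this to a setting where frequency $n$ costs about $n^2$ outputs.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural, and $c,C$ denote positive absolute constants whose values may change. We write $\mathrm{d}R$ for the Haar probability measure on $\SO(3)$.

\subsection{Direct Regression and Its Floor}

The geodesic distance
\[
    \theta(Q,R)=\arccos\frac{\tr(Q^\top R)-1}{2}\in[0,\pi]
\]
is invariant under left and right multiplication. For unit quaternions $q,r$ representing $Q,R$, it equals $2\arccos\abs{\ip{q}{r}}$.
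For a finite signed Borel measure $\nu$, let $\norm{\nu}=\abs{\nu}(\SO(3))$ and
\[
    f_\nu(Q)=\int\theta(Q,R)\dd\nu(R),\qquad \varphi(\nu)=\int\varphi(R)\dd\nu(R).
\]
If the label has distribution $\mu$, the excess angular error of a prediction $Q$ is $\Delta_\mu(Q)=f_\mu(Q)-\min f_\mu$.

\begin{definition}[Floor]
A \emph{direct regression} with $d$ outputs consists of a bounded Borel target $\varphi:\SO(3)\to\R^d$ and an arbitrary decoder $\psi:\R^d\to\SO(3)$. Its \emph{floor} is
\[
    \sup_\mu\ \Delta_\mu\bigl(\psi(\varphi(\mu))\bigr),
\]
where $\mu$ ranges over probability measures. Let $\varepsilon_d$ be the infimum of the floor over all such pairs.
\end{definition}

To interpret this, let $\mu_x$ be the distribution of $R$ given the input $x$.
The minimizer of $\E\norm{u(x)-\varphi(R)}^2$ is $u(x)=\varphi(\mu_x)$, so the floor is the worst-case excess error after perfect training.
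The definition also covers every loss of the form $F(u)-\ip{u}{\varphi(R)}$, since its expectation depends on $\mu$ only through $\varphi(\mu)$.
Cross-entropy over bins and the matrix Fisher log-likelihood have this form.

\begin{definition}[Stability]
A direct regression is \emph{$(\varepsilon,\Gamma)$-stable} if $\norm{\varphi(R)}\le1$ for all $R$ and
\begin{equation}\label{eq:stable}
    \Delta_\mu(\psi(u))\le\varepsilon+\Gamma\norm{u-\varphi(\mu)}
    \qquad\text{for all $u\in\R^d$ and all probability measures $\mu$.}
\end{equation}
\end{definition}

A stable scheme has floor at most $\varepsilon$. It also tolerates imperfect training: by Jensen's inequality, a network with excess squared loss $\xi$ has excess mean angular error at most $\varepsilon+\Gamma\sqrt{\xi}$.

\subsection{Harmonic Expansion of the Geodesic Distance}

Let $D^l(R)$ be the real orthogonal Wigner matrix of degree $l$ and size $2l+1$, with $D^1(R)=R$. Then
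\begin{equation}\label{eq:character}
    \ip{D^l(Q)}{D^l(R)}_F=\chi_l(\theta(Q,R)),\qquad
    \chi_l(\theta)=\frac{\sin((2l+1)\theta/2)}{\sin(\theta/2)}.
\end{equation}
For fixed $Q$ and Haar-distributed $R$, the angle has density $\frac2\pi\sin^2(\theta/2)$, and the $\chi_l$ are orthonormal for this density.
By the Peter--Weyl theorem, $L^2(\SO(3))$ is the orthogonal sum of the spaces $\mathcal H_l$ spanned by the entries of $D^l$.
The space $\mathcal H_l$ has dimension $(2l+1)^2$, and the orthogonal projection onto it has kernel $(2l+1)\chi_l(\theta(Q,R))$.

Since $\chi_n-\chi_{n-1}=2\cos n\theta$, the cosine series of $\theta$ on $[0,\pi]$ gives
\begin{equation}\label{eq:series}
    \theta=\frac\pi2-\frac4\pi\sum_{n\text{ odd}}\frac{\cos n\theta}{n^2}
    =\sum_{l\ge0}(-1)^l\gamma_l\,\chi_l(\theta),
    \qquad
    \frac{2}{\pi(l+1)^2}\le\gamma_l\le\frac{2}{\pi l^2}\quad(l\ge1).
\end{equation}
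Here $\gamma_l$ equals the upper bound for odd $l$ and the lower bound for even $l\ge2$. The first series converges uniformly and the second in $L^2$.
We write $K$ for the integral operator with kernel $\theta(Q,R)$. It acts on $\mathcal H_l$ as multiplication by $(-1)^l\gamma_l/(2l+1)$.

\section{A Lower Bound for Every Representation}
\label{sec:lower}

We begin with the scheme that motivates the question.

\begin{proposition}[Floor of 9D regression]\label{prop:nine}
With $\varphi(R)=R$, every decoder has floor at least $\pi/12=15^\circ$.
\end{proposition}

\begin{proof}
Put $Q=\psi(0)$. Let $\mu$ be uniform on the four rotations $QB$, where $B$ is a diagonal sign matrix of determinant $1$. These are the indistinguishable poses of a plain box.
Then $\varphi(\mu)=0$ and $f_\mu(Q)=3\pi/4$.
If $Y$ is the permutation matrix of a $3$-cycle, then $\tr(Y^\top B)=0$ for each $B$, so $f_\mu(QY)=2\pi/3$.
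\end{proof}

For SVD decoding this does not depend on how ties are broken. The mixture $(1-t)\mu+t\delta_Q$ has mean $tQ$ and decodes uniquely to $Q$, with excess error tending to at least $15^\circ$ as $t\to0$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $d\ge2$, we have $\varepsilon_d\ge c\,d^{-1/2}\log d$.
\end{theorem}

The proof has two parts. We show that any perturbation of the label distribution that is invisible to $\varphi$, but changes the expected angle somewhere, can be turned into a decoding error. We then construct a large perturbation of this kind.

\subsection{From Invisible Perturbations to Decoding Errors}

\begin{lemma}[Three competing poses]\label{lem:wells}
Let $\nu$ be a finite signed measure with $\nu(\SO(3))=0$.
\begin{enumerate}
    \item If $(\varphi,\psi)$ has floor at most $\varepsilon$ and $\varphi(\nu)=0$, then $\norm{f_\nu}_\infty\le48\varepsilon\norm{\nu}$.
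    \item If $(\varphi,\psi)$ is $(\varepsilon,\Gamma)$-stable, then $\norm{f_\nu}_\infty\le48\varepsilon\norm{\nu}+4\Gamma\norm{\varphi(\nu)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove both parts together, reading $\Gamma\norm{\varphi(\nu)}$ as $0$ in Part~1.
By scaling, assume $\norm{\nu}=1$. Write $\nu=(\nu_+-\nu_-)/2$ with probability measures $\nu_\pm$, and put $\bar\nu=(\nu_++\nu_-)/2$.

\textbf{Step 1: Three sharp minima.}
Let $W_0,W_1$ be any rotations at distance $2\pi/3$, and put $W_{-1}=W_0W_1^\top W_0$.
These three rotations are equally spaced on a closed geodesic.
Let $F(Q)=\sum_{k=-1}^1\theta(Q,W_k)$. We claim that
\begin{equation}\label{eq:wells}
    F(Q)\ge F(W_k)+\theta(Q,W_k)\qquad\text{whenever $W_k$ is nearest to $Q$.}
\end{equation}
By symmetry, take $k=0$ and let $W_j$ have quaternion $(\cos\frac{j\pi}3,\sin\frac{j\pi}3,0,0)$.
Since $W_0$ is nearest, $Q$ has a quaternion whose first two coordinates are $(\rho\cos\alpha,\rho\sin\alpha)$, with $0\le\rho\le1$ and $\abs{\alpha}\le\pi/6$. Thus
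\[
    \theta(Q,W_{\pm1})=2\arccos\bigl(\rho\cos(\pi/3\mp\alpha)\bigr)\ge2(\pi/3\mp\alpha).
\]
These two distances sum to at least $4\pi/3=F(W_0)$, which proves \eqref{eq:wells}.

\textbf{Step 2: Equalizing their depths.}
Set
\[
    w_k=\frac{3}{2\pi}\Bigl(f_{\bar\nu}(W_k)-\min_j f_{\bar\nu}(W_j)\Bigr),\qquad
    m=1+\sum_k w_k,\qquad
    \mu_\pm=\frac{1}{4m}\Bigl(\nu_\pm+\sum_k(m+w_k)\delta_{W_k}\Bigr).
\]
The function $f_{\bar\nu}$ is $1$-Lipschitz, so $0\le w_k\le1$. One $w_k$ vanishes, so $m\le3$. Both $\mu_\pm$ are probability measures.
The function $4mf_{\mu_\pm}$ is $mF$ plus an $m$-Lipschitz function. Hence \eqref{eq:wells} gives
\begin{equation}\label{eq:nearest}
    f_{\mu_\pm}(Q)\ge f_{\mu_\pm}(W_k)\qquad\text{whenever $W_k$ is nearest to $Q$.}
\end{equation}
By the choice of $w_k$, there is a number $a$, independent of $k$ and of the sign, such that
\begin{equation}\label{eq:depths}
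    4mf_{\mu_\pm}(W_k)=f_{\bar\nu}(W_k)\pm f_\nu(W_k)+\frac{2\pi}{3}(3m-1-w_k)=a\pm f_\nu(W_k).
\end{equation}

\textbf{Step 3: One prediction must serve both distributions.}
Let $u=(\varphi(\mu_+)+\varphi(\mu_-))/2$, so that $\norm{u-\varphi(\mu_\pm)}=\norm{\varphi(\nu)}/(4m)$.
Let $Q=\psi(u)$, and let $W_k$ be nearest to $Q$. By \eqref{eq:nearest} and \eqref{eq:depths},
\[
    4m\,\Delta_{\mu_+}(Q)\ge f_\nu(W_k)-\min_jf_\nu(W_j),\qquad
    4m\,\Delta_{\mu_-}(Q)\ge\max_jf_\nu(W_j)-f_\nu(W_k).
\]
By hypothesis, each left side is at most $4m\varepsilon+\Gamma\norm{\varphi(\nu)}$. Adding the two inequalities gives
\begin{equation}\label{eq:step}
    \abs{f_\nu(W_0)-f_\nu(W_1)}\le24\varepsilon+2\Gamma\norm{\varphi(\nu)}.
\end{equation}

\textbf{Step 4: Arbitrary pairs.}
The product of two rotations by $2\pi/3$ about unit axes $v,v'$ has a quaternion with real part $(1-3\ip{v}{v'})/4$, which takes every value in $[0,1]$.
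Rotations with the same angle are conjugate, so every rotation is such a product.
Any two rotations are therefore joined by two steps of length $2\pi/3$, and $\max f_\nu-\min f_\nu$ is at most twice the right side of \eqref{eq:step}.
Finally, $f_\nu$ has Haar mean $\gamma_0\,\nu(\SO(3))=0$, so $\norm{f_\nu}_\infty\le\max f_\nu-\min f_\nu$.
\end{proof}

\subsection{A Perturbation Near the Half-Turns}

For integers $A\ge0$ and $H\ge1$, define
\begin{equation}\label{eq:test}
    T(Q,R)=\sum_l(-1)^l b_l\,\chi_l(\theta(Q,R)),\qquad b_l=\max\{0,\,H-\abs{l-A-H}\}.
\end{equation}
We also write $T$ for the self-adjoint operator with this kernel. It vanishes on $\mathcal H_l$ for $l\le A$, and in particular on constants.

\begin{lemma}[Test kernel]\label{lem:test}
For every $Q$:
\begin{enumerate}
    \item $\int\abs{T(Q,R)}\dd R\le2H$.
    \item The number $\tau=\int\theta(Q,R)T(Q,R)\dd R$ is independent of $Q$, and $\tau\ge\frac2\pi\bigl(\log\frac{A+H+2}{A+2}-1\bigr)$.
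    \item $\norm{T}_{\mathrm{op}}\le1/2$. If $A\ge1$, the Hilbert--Schmidt norm satisfies $\norm{KT}_\HS\le A^{-3/2}/(\pi\sqrt3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1.} Substitute $\theta=\pi-2x$. Then $(-1)^l\chi_l=\cos((2l+1)x)/\cos x$, and $x$ has density $\frac4\pi\cos^2x$ on $[0,\pi/2]$.
The Fej\'er identity $\sum_{\abs{j}<H}(H-\abs{j})e^{2ijx}=(\sin Hx/\sin x)^2$ gives
\[
    T=\frac{\cos((2A+2H+1)x)}{\cos x}\Bigl(\frac{\sin Hx}{\sin x}\Bigr)^2,
    \qquad
    \int\abs{T}\dd R\le\frac4\pi\int_0^{\pi/2}\Bigl(\frac{\sin Hx}{\sin x}\Bigr)^2\dd x=2H.
\]

\textbf{Part 2.} By orthonormality, $\tau=\sum_lb_l\gamma_l$. All terms are nonnegative. Keeping those with $A<l\le A+H$ and putting $j=l+1$, we get
\[
    \tau\ge\frac2\pi\sum_{j=A+2}^{A+H+1}\Bigl(\frac1j-\frac{A+1}{j^2}\Bigr)
    \ge\frac2\pi\Bigl(\log\frac{A+H+2}{A+2}-1\Bigr).
\]

\textbf{Part 3.} The eigenvalue of $T$ on $\mathcal H_l$ has modulus $b_l/(2l+1)\le1/2$, because $b_l\le l$. Hence
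$\norm{KT}_\HS^2\le\frac14\sum_{l>A}\gamma_l^2\le1/(3\pi^2A^3)$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:lower}]
Let $(\varphi,\psi)$ have floor $\varepsilon$. Put $r=d+1$, $A=\lceil r^{1/3}\rceil$ and $H=\lfloor\sqrt r\rfloor$.
Let $(e_i)$ be an orthonormal basis of the span in $L^2$ of the constant $1$ and the coordinates of $\varphi$. It has at most $r$ elements.
For each $Q$, remove from $T(Q,\cdot)$ its projection onto this span:
\[
    \mathrm{d}\nu_Q(R)=\Bigl(T(Q,R)-\sum_i(Te_i)(Q)\,e_i(R)\Bigr)\dd R.
\]
Then $\nu_Q(\SO(3))=0$ and $\varphi(\nu_Q)=0$. \Cref{lem:wells} gives $f_{\nu_Q}(Q)\le48\varepsilon\norm{\nu_Q}$.
We average both sides over $Q$. By \Cref{lem:test} and Cauchy--Schwarz,
\begin{align*}
    \int f_{\nu_Q}(Q)\dd Q&=\tau-\sum_i\ip{e_i}{KTe_i}\ge\tau-\sqrt r\,\norm{KT}_\HS\ge\tau-\frac1{\pi\sqrt3},\\
    \int\norm{\nu_Q}\dd Q&\le2H+\Bigl(\sum_i\norm{Te_i}_2^2\Bigr)^{1/2}\le\frac52\sqrt r.
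\end{align*}
Since $A+H+2\ge\sqrt r$ and $A+2\le4r^{1/3}$, it follows that
\[
    120\,\varepsilon\sqrt r\ge\frac2\pi\Bigl(\frac{\log r}{6}-\log4-1-\frac1{2\sqrt3}\Bigr),
    \qquad\text{and so}\qquad
    \varepsilon\ge\frac{\log r-18}{360\pi\sqrt r}.
\]
This proves the theorem for large $d$. Padding $\varphi$ with zeros shows that $\varepsilon_d$ is nonincreasing, so the remaining values of $d$ follow after decreasing $c$.
\end{proof}

\begin{remark}[Randomized decoders]
The lower bound on $\Delta_{\mu_+}(Q)+\Delta_{\mu_-}(Q)$ in Step~3 holds for every $Q$. It therefore holds in expectation, and \Cref{thm:lower} extends to randomized decoders.
\end{remark}

\section{Attaining the Rate: Sparse Wigner Regression}
\label{sec:upper}

\subsection{The Construction}

Let $S$ be a nonempty finite set of odd positive integers, and let $P(\theta)=\frac\pi2-\sum_{n\in S}a_n\cos n\theta$ with $a_n>0$.
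For $n\in S$, put $\beta_n=\beta_{n-1}=a_n/2$. Let $\Lambda=S\cup(S-1)$ and
\[
    Z=\sum_{l\in\Lambda}(2l+1)\beta_l=\sum_{n\in S}2na_n.
\]
Define the target and the decoder by
\begin{equation}\label{eq:scheme}
    \varphi(R)=\Bigl(\sqrt{\beta_l/Z}\;D^l(R)\Bigr)_{l\in\Lambda},\qquad
    \psi(u)\in\operatorname*{arg\,min}_{Q\in\SO(3)}\ip{\tilde\varphi(Q)}{u},
\end{equation}
where $\tilde\varphi$ is $\varphi$ with block $l$ multiplied by $(-1)^l$.
For $S=\{1\}$, this is 9D regression with SVD at inference, apart from a scale factor and one constant output.
For every $S$ it is coordinate-independent: replacing each block $u_l$ by $D^l(R_1)u_lD^l(R_2)$ sends each minimizer $Q$ to $R_1QR_2$.

\begin{lemma}\label{lem:scheme}
The scheme \eqref{eq:scheme} has $\sum_{n\in S}(8n^2+2)$ outputs and is $(2\norm{\theta-P}_\infty,\,2Z)$-stable, where the norm is taken on $[0,\pi]$.
\end{lemma}

\begin{proof}
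Frequency $n$ uses $(2n+1)^2+(2n-1)^2$ outputs.
By \eqref{eq:character}, $\norm{\varphi}=\norm{\tilde\varphi}=1$ everywhere and $P(\theta(Q,R))=\frac\pi2+Z\ip{\tilde\varphi(Q)}{\varphi(R)}$. Therefore
\[
    \abs{f_\mu(Q)-\tfrac\pi2-Z\ip{\tilde\varphi(Q)}{u}}\le\norm{\theta-P}_\infty+Z\norm{u-\varphi(\mu)}
\]
for every $Q$. Minimizing a uniform approximation to $f_\mu$ costs at most twice the approximation error.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For every integer $\lambda\ge8$, some scheme of the form \eqref{eq:scheme} has at most $30\lambda\log\lambda$ outputs and is $\bigl(16\lambda^{-1/2}\log\lambda,\ 16\log\lambda\bigr)$-stable. Consequently, for all $d\ge2$,
\[
    c\,\frac{\log d}{\sqrt d}\ \le\ \varepsilon_d\ \le\ C\,\frac{\log^{3/2}d}{\sqrt d}.
\]
\end{theorem}

\begin{proof}
Let $N=\lfloor\sqrt\lambda\rfloor$. Since $\log\lambda>2$, we have $\sum_{n\le N}1/n\le1+\log N\le\log\lambda$.
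Put each odd $n\le N$ in $S$ independently with probability $p_n$, where
\[
    p_n=\min\{1,\lambda/n^3\},\qquad a_n=\frac{4}{\pi p_nn^2}.
\]
Note that $1\in S$ always.
The expected number of outputs is at most $\sum_{n\le N}10n^2p_n\le10\lambda\log\lambda$, and $\E Z\le\frac8\pi\log\lambda$.
By Markov's inequality, with probability at least $1/3$ there are at most $30\lambda\log\lambda$ outputs and $Z\le8\log\lambda$.

By \eqref{eq:series},
\[
    \abs{\theta-P(\theta)}\le\frac4\pi\Bigl(\abs{X(\theta)}+\frac1N\Bigr),\qquad
    X(\theta)=\sum_{n\le N,\ n\text{ odd}}\Bigl(\frac{\mathbf 1_{n\in S}}{p_n}-1\Bigr)\frac{\cos n\theta}{n^2}.
\]
The summands of $X$ are independent and centered, and those with $p_n=1$ vanish.
In each of the others, the coefficient of $\cos n\theta$ has modulus at most $n/\lambda\le\lambda^{-1/2}$ and variance at most $1/(\lambda n)$.
Bernstein's inequality with $t=4\lambda^{-1/2}\log\lambda$ gives, for fixed $\theta$,
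\[
    \Pr\bigl(\abs{X(\theta)}>t\bigr)
    \le2\exp\Bigl(-\frac{t^2/2}{\lambda^{-1}\log\lambda+\lambda^{-1/2}t/3}\Bigr)=2\lambda^{-24/7}.
\]
Thus $\abs{X}\le t$ at all the points $k\pi/\lambda$, $0\le k\le\lambda$, except with probability at most $2(\lambda+1)\lambda^{-3}<1/3$.
Fix an $S$ for which this event and both size bounds hold.
Since $\abs{X'}\le N^3/\lambda\le\sqrt\lambda$ and $N\ge\sqrt\lambda/2$,
\[
    \norm{\theta-P}_\infty\le\frac4\pi\cdot\frac{4\log\lambda+\pi/2+2}{\sqrt\lambda}\le\frac{8\log\lambda}{\sqrt\lambda}.
\]
\Cref{lem:scheme} now gives the first claim.
For large $d$, the upper bound on $\varepsilon_d$ follows with $\lambda=\lfloor d/(30\log d)\rfloor$. For the remaining $d$, use $\varepsilon_d\le\pi$. The lower bound is \Cref{thm:lower}.
\end{proof}

For small $\varepsilon$, the number of outputs needed for floor $\varepsilon$ thus lies between $c\,\varepsilon^{-2}\log^2(1/\varepsilon)$ and $C\,\varepsilon^{-2}\log^3(1/\varepsilon)$.

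\subsection{Why Not Bins or All Low Degrees?}

\begin{proposition}[Standard large representations]\label{prop:standard}
With optimal decoders, each of the following has floor $\Theta(d^{-1/3})$:
\begin{enumerate}
    \item the best one-hot encoding of a Borel partition into $d$ bins;
    \item the target $(D^0,\dots,D^L)$ for $L\ge1$, which has $d=\Theta(L^3)$ outputs.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Part 1.} Some bin has Haar measure at least $1/d$, and hence diameter at least $cd^{-1/3}$.
All point masses in that bin receive the same prediction, so the floor is at least half its diameter.
Conversely, take bins of diameter at most $Cd^{-1/3}$. Their masses determine $f_\mu$ up to that uniform error.

\textbf{Part 2.} In \eqref{eq:test}, take $A=L$ and $H=2(L+2)$.
The measure $T(Q,R)\dd R$ annihilates the constants and the target.
\Cref{lem:wells,lem:test} give $\frac2\pi(\log3-1)\le96H\varepsilon$, so $\varepsilon\ge c/L$.
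Conversely, truncating the cosine series \eqref{eq:series} at $L$ has error $O(1/L)$. The corresponding scheme \eqref{eq:scheme} uses only rescaled blocks of the given target, so \Cref{lem:scheme} applies.
\end{proof}

The construction in \Cref{thm:upper} keeps all degrees up to about $\lambda^{1/3}$ and a thinning sample of the degrees up to $\lambda^{1/2}$.
The proof of Part~2 shows why high degrees are needed: any target confined to degrees at most $L$ has floor at least $c/L$. \Cref{tab:rates} collects the rates.

\begin{table}[t]
\caption{Worst-case excess mean angular error after perfect training with $d$ outputs. Every row except the last is a direct regression.}
\label{tab:rates}
\centering
\begin{tabular}{lll}
\toprule
\textbf{Scheme} & \textbf{Floor} & \textbf{Result}\\
\midrule
9D, any decoder & at least $15^\circ$ & \Cref{prop:nine}\\
Bins & $\Theta(d^{-1/3})$ & \Cref{prop:standard}\\
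All low Wigner degrees & $\Theta(d^{-1/3})$ & \Cref{prop:standard}\\
Sparse Wigner degrees & $O(d^{-1/2}\log^{3/2}d)$ & \Cref{thm:upper}\\
Any target, any decoder & $\Omega(d^{-1/2}\log d)$ & \Cref{thm:lower}\\
\midrule
A non-quadratic convex loss & $O(d^{-2/3}\log^{2/3}d)$ & \Cref{thm:convex}\\
\bottomrule
\end{tabular}
\end{table}

\section{From Training Loss to Angular Error: The Optimal Factor}
\label{sec:stability}

\citet{choy2026} uses the training loss to control the error at inference. With uncertain labels, the corresponding statement is \eqref{eq:stable}.
\Cref{thm:upper} provides it with $\Gamma=O(\log(1/\varepsilon))$. Additional outputs cannot improve this order.

\begin{theorem}[Optimal stability]\label{thm:stability}
Let $0<\varepsilon\le1$. Every $(\varepsilon,\Gamma)$-stable direct regression, in any dimension, satisfies
\[
    \Gamma\ge\frac1\pi\log\frac1\varepsilon-49.
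\]
The same holds if $\R^d$ is replaced by a separable Hilbert space.
\end{theorem}

\begin{proof}
In \eqref{eq:test}, take $A=0$ and $H=\lfloor1/\varepsilon\rfloor$. The measure $\mathrm{d}\nu_Q=T(Q,R)\dd R$ has total mass zero.
Writing $\varphi_i$ for the coordinates of $\varphi$ in an orthonormal basis,
\[
    \int\norm{\varphi(\nu_Q)}^2\dd Q=\sum_i\norm{T\varphi_i}_2^2\le\frac14\sum_i\norm{\varphi_i}_2^2\le\frac14.
\]
Choose $Q$ with $\norm{\varphi(\nu_Q)}\le1/2$. \Cref{lem:wells,lem:test} give
\[
    \frac2\pi\Bigl(\log\frac1{2\varepsilon}-1\Bigr)\le\tau=f_{\nu_Q}(Q)\le96\varepsilon H+2\Gamma\le96+2\Gamma.\qedhere
\]
\end{proof}

In particular, no scheme is $(0,\Gamma)$-stable for finite $\Gamma$, even in infinite dimension.
Inequalities of that type underlie the guarantees of \citet{ciliberto2016} and \citet{rudi2018}. For $\theta$ on all of $\SO(3)$ they fail for every bounded target and every decoder.

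\section{Beyond Direct Regression}
\label{sec:convex}

The lower bound exploits the fact that $\varphi$ is fixed before the three competing poses are chosen.
A loss can avoid this by letting one block of outputs select what a second block estimates, and it can do so while remaining convex and well conditioned.

\begin{theorem}[A convex loss below the barrier]\label{thm:convex}
For every $\kappa>1$ and $d\ge2$, there are a loss $\mathcal L:\R^d\times\SO(3)\to\R$ and a decoder $\psi$ with the following properties.
\begin{enumerate}
    \item $\mathcal L(\cdot,R)$ is smooth, and all eigenvalues of its Hessian lie in $[2/\sqrt\kappa,\,2\sqrt\kappa]$.
    \item For every $\mu$, the minimizer $y_\mu$ of $\int\mathcal L(y,R)\dd\mu(R)$ satisfies $\Delta_\mu(\psi(y_\mu))\le C(\log d/d)^{2/3}$.
\end{enumerate}
\end{theorem}

The proof is in \Cref{app:convex}.

\section{Discussion}
\label{sec:discussion}

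\paragraph{When are nine outputs enough?}
If the input determines the label, 9D regression has no excess error.
It also has none when predictions are scored by $\norm{Q-R}_F^2=6-2\ip{Q}{R}_F$, whose expectation depends only on $\E R$.
The floor arises from the combination of uncertain labels and angular evaluation.

\paragraph{The role of half-turns.}
The gradient analysis of \citet{choy2026} concentrates on the singularity of the geodesic loss at $\theta=0$.
Our test kernel concentrates at $\theta=\pi$, and it is the kink there that sets the output dimension.

\paragraph{Limitations.}
We have not closed the factor $\sqrt{\log d}$ between \Cref{thm:lower,thm:upper}, and we have not determined the best exponent for general convex losses.
The constants are not optimized, so the rates do not say which representation is best at a given small $d$.
All floors are worst-case quantities. The hard distributions in \Cref{thm:lower} have three sharp modes and depend on $\varphi$, and a particular dataset may be much easier.
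\Cref{thm:convex} concerns exact minimizers and, unlike \Cref{thm:upper}, has no stability guarantee.

\section{Conclusion}
\label{sec:conclusion}

Training by direct regression and decoding at inference has an optimal worst-case excess angular error of $d^{-1/2}$, up to logarithms.
A sparse set of Wigner matrices attains this rate, keeps the gradient and the coordinate independence of 9D regression with SVD, and has optimal order of sensitivity to training error.
Any further polynomial improvement requires a different kind of loss.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2013)]{alon2013}
N.~Alon, T.~Lee, A.~Shraibman, and S.~Vempala.
The approximate rank of a matrix and its algorithmic applications. In \emph{STOC}, 2013.

\bibitem[Choy(2026)]{choy2026}
C.~Choy.
Training without orthogonalization, inference with SVD: A gradient analysis of rotation representations. arXiv:2604.05414, 2026.

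\bibitem[Ciliberto et~al.(2016)]{ciliberto2016}
C.~Ciliberto, L.~Rosasco, and A.~Rudi.
A consistent regularization approach for structured prediction. In \emph{NeurIPS}, 2016.

\bibitem[Finocchiaro et~al.(2021)]{finocchiaro2021}
J.~Finocchiaro, R.~Frongillo, and B.~Waggoner.
Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

\bibitem[Gu et~al.(2024)]{gu2024}
K.~Gu et~al.
Learning unorthogonalized matrices for rotation estimation. 2024.

\bibitem[Hartley et~al.(2013)]{hartley2013}
R.~Hartley, J.~Trumpf, Y.~Dai, and H.~Li.
Rotation averaging. \emph{International Journal of Computer Vision}, 103, 2013.

\bibitem[Ismagilov(1974)]{ismagilov1974}
R.~S. Ismagilov.
Diameters of sets in normed linear spaces and the approximation of functions by trigonometric polynomials. \emph{Russian Mathematical Surveys}, 29, 1974.

\bibitem[Kashin et~al.(2018)]{kashin2018}
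B.~S. Kashin, Yu.~V. Malykhin, and K.~S. Ryutin.
Kolmogorov width and approximate rank. \emph{Proceedings of the Steklov Institute of Mathematics}, 303, 2018.

\bibitem[Klee et~al.(2023)]{klee2023}
D.~Klee, O.~Biza, R.~Platt, and R.~Walters.
Image to sphere: Learning equivariant features for efficient pose prediction. In \emph{ICLR}, 2023.

\bibitem[Lee and Cho(2024)]{lee2024}
J.~Lee and M.~Cho.
3D equivariant pose regression via direct Wigner-D harmonics prediction. In \emph{NeurIPS}, 2024.

\bibitem[Levinson et~al.(2020)]{levinson2020}
J.~Levinson et~al.
An analysis of SVD for deep rotation estimation. In \emph{NeurIPS}, 2020.

\bibitem[Mahendran et~al.(2018)]{mahendran2018}
S.~Mahendran, H.~Ali, and R.~Vidal.
A mixed classification-regression framework for 3D pose estimation from 2D images. In \emph{BMVC}, 2018.

\bibitem[Makovoz(1984)]{makovoz1984}
Y.~Makovoz.
On trigonometric $n$-widths and their generalization. \emph{Journal of Approximation Theory}, 41, 1984.

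\bibitem[Ramaswamy and Agarwal(2016)]{ramaswamy2016}
H.~G. Ramaswamy and S.~Agarwal.
Convex calibration dimension for multiclass loss matrices. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Ramaswamy et~al.(2013)]{ramaswamy2013}
H.~G. Ramaswamy, S.~Agarwal, and A.~Tewari.
Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. In \emph{NeurIPS}, 2013.

\bibitem[Rudi et~al.(2018)]{rudi2018}
A.~Rudi, C.~Ciliberto, G.~M. Marconi, and L.~Rosasco.
Manifold structured prediction. arXiv:1806.09908, 2018.

\bibitem[Siegel and Xu(2021)]{siegel2021}
J.~W. Siegel and J.~Xu.
Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365, 2021.

\bibitem[Zhang(2026)]{zhang2026}
M.~Zhang.
Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

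\bibitem[Zhou et~al.(2019)]{zhou2019}
Y.~Zhou, C.~Barnes, J.~Lu, J.~Yang, and H.~Li.
On the continuity of rotation representations in neural networks. In \emph{CVPR}, 2019.

\end{thebibliography}

\appendix

\section{Proof of \Cref{thm:convex}}
\label{app:convex}

Fix $0<h\le1/2$. We construct a loss with at most $Ch^{-3}\log(1/h)$ outputs and excess error at most $3h^2$.
For large $d$, the theorem follows by taking $h$ to be a sufficiently large constant multiple of $(\log d/d)^{1/3}$ and adding the square of each unused output to the loss.
For bounded $d$, the loss $\norm{y}^2$ and the bound $\Delta_\mu\le\pi$ suffice.

\paragraph{Step 1: Local resolution.}
Let $\mathcal B$ be a maximal $h$-separated subset of $\SO(3)$, so $\abs{\mathcal B}\le Ch^{-3}$. For $B\in\mathcal B$, put
\[
    \varphi_B(R)=\frac1{\max\{\theta(B,R),h\}},\qquad U_B=\int\varphi_B\dd\mu\in[1/\pi,\,1/h].
\]
At most $C8^i$ points of $\mathcal B$ lie within distance $2^ih$ of any $R$. Summing over dyadic shells and using Jensen's inequality gives
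\begin{equation}\label{eq:cubes}
    \sum_BU_B^3\le\sup_R\sum_B\varphi_B(R)^3\le Ch^{-3}\log(1/h).
\end{equation}

Let $Q^*$ minimize $f_\mu$, and choose $B\in\mathcal B$ with $\theta(B,Q^*)\le h$. We claim that
\begin{equation}\label{eq:local}
    \Delta_\mu(Q)\le4shU_B\qquad\text{whenever } s=\theta(Q,Q^*)\le h.
\end{equation}
Let $Q'=Q^*Q^\top Q^*$, so that $Q^*$ is the midpoint of $Q$ and $Q'$. Write $t=\theta(Q^*,R)$.
The space $\SO(3)$ has nonnegative sectional curvature, so Toponogov's comparison theorem gives
$\theta(Q,R)^2+\theta(Q',R)^2\le2t^2+2s^2$. Hence
\[
    \theta(Q,R)+\theta(Q',R)-2t\le2\sqrt{t^2+s^2}-2t\le\frac{2sh}{\max\{t,h\}}\le4sh\,\varphi_B(R).
\]
The middle inequality uses the bound $2s$ when $t\le h$ and the bound $s^2/t$ when $t>h$. The last uses $\max\{\theta(B,R),h\}\le t+h$.
Integrating bounds $\Delta_\mu(Q)+\Delta_\mu(Q')$ by $4shU_B$, which proves \eqref{eq:local}.

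\paragraph{Step 2: A short list of candidates.}
For each $B\in\mathcal B$ and each integer $j\ge0$ with $2^j\le\pi/h$, fix a $2^{-j}h$-net $\mathcal N_{B,j}$ of the closed ball of radius $h$ about $B$, with at most $C8^j$ points.
Let $\omega:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/4]$ and equal to $1$ on $[1/2,\infty)$.
For an index $i=(B,j,Q_i)$ with $Q_i\in\mathcal N_{B,j}$, and for $u\in\R^{\mathcal B}$, set $\omega_i(u)=\omega(2^{-j}\pi u_B)$. Call $i$ \emph{active} if $\omega_i(u)>0$.

Suppose that
\begin{equation}\label{eq:close}
    \abs{u_B-U_B}\le\frac1{2\pi}\qquad\text{for all }B\in\mathcal B,
\end{equation}
so that $U_B/2\le u_B\le3U_B/2$.
Active indices have $2^j<6\pi U_B$. By \eqref{eq:cubes}, their number is at most an integer $k\le Ch^{-3}\log(1/h)$ that does not depend on $\mu$.
For the point $B$ in \eqref{eq:local}, choose $j$ with $2^j\le\pi U_B<2^{j+1}$.
Every index belonging to $\mathcal N_{B,j}$ is then active. One of these points is within distance $2^{-j}h\le\min\{h,\,2h/(\pi U_B)\}$ of $Q^*$.
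By \eqref{eq:local}, its excess error is at most $8h^2/\pi<3h^2$.

\paragraph{Step 3: The loss.}
Assign vectors $z_i\in\R^k$ to the finitely many indices so that any $k$ or fewer are linearly independent. Distinct Vandermonde vectors have this property.
Let $\zeta:\R^k\to\R^k$ be smooth, compactly supported, and equal to the identity on the unit ball. For $\eta>0$, define
\[
    \Phi(u,R)=\sum_i\omega_i(u)\,\theta(Q_i,R)\,z_i,\qquad
    \mathcal L((u,v),R)=\norm{u-\varphi(R)}^2+\norm{v}^2-2\eta\ip{\zeta(v)}{\Phi(u,R)},
\]
where $\varphi=(\varphi_B)_{B\in\mathcal B}$.
The first and second derivatives of $\ip{\zeta(v)}{\Phi(u,R)}$ in $(u,v)$ are bounded uniformly in $u$, $v$ and $R$.
So the Hessian of $\mathcal L$ is $2I+O(\eta)$, and Part~1 holds for small $\eta$.

The expected loss is then strongly convex. Its stationarity equations give $u=(U_B)_B+O(\eta)$ and $v=O(\eta)$ at the minimizer, uniformly in $\mu$.
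Fix $\eta$ small enough that \eqref{eq:close} holds and $\norm{v}<1$. Stationarity in $v$ now reads
\[
    v=\eta\sum_{i\text{ active}}\omega_i(u)\,f_\mu(Q_i)\,z_i.
\]
The decoder reads the active indices and their weights from $u$.
There are at most $k$ of them, so this equation determines every active value $f_\mu(Q_i)$.
The decoder returns the active candidate with the smallest value. By Step~2, its excess error is at most $3h^2$. The number of outputs is $\abs{\mathcal B}+k\le Ch^{-3}\log(1/h)$. \qed

\end{document}
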